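# Finite time shutdown of sparse optimal controls for unstable and chaotic Navier–Stokes flows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the infinite horizon tracking of a bounded regular solution of the two-dimensional Navier–Stokes equations by a localized control, with a cost that promotes sparsity in time. The viscosity is arbitrary. The target is drawn from an ergodic ensemble and may be steady, periodic or chaotic. If no Lyapunov exponent vanishes, then for almost every target each optimal control of finite cost shuts down in finite time, and the flow converges exponentially to the target. Conversely, if an exponent vanishes, this behavior cannot hold uniformly with respect to small initial errors and the Tikhonov parameter. We also identify the sharp shutdown time for small errors. For hyperbolic limit cycles, with a positive Tikhonov parameter and under nondegeneracy conditions, there are arbitrarily small initial errors for which the optimal controls never stop. They act during a time of order $n^{-2}$ in the $n$-th period, and the error decays like $t^{-4k-1}$ for an explicit integer $k\ge1$.

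**KEYWORDS**
Infinite horizon optimal control, Navier–Stokes equations, temporal sparsity, stabilization, Lyapunov exponents, limit cycles.

**AMS CLASSIFICATION**
49K20, 35Q30, 49J52, 93D15, 37L30

## 1. Introduction

We study the tracking problem

$$
\text{(P)}\qquad \min_{u(t)\in K\text{ for a.a. }t\in I}J(u)=\int_I\Big(\frac12\|y_u(t)-y_d(t)\|^2_{L^2(\Omega)}+\frac\alpha2\|u(t)\|^2_{L^2(\omega)}+\beta\|u(t)\|_{L^2(\omega)}\Big)dt .
$$

Here $I=(0,\infty)$, $\alpha\ge0$, $\beta>0$, and $y_u$ solves

$$
\begin{cases}
\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f+\chi_\omega u&\text{in }\Omega\times I,\\
\operatorname{div}y=0\ \text{ in }\Omega\times I,\quad y=0\ \text{ on }\partial\Omega\times I,\quad y(0)=y_0 .
\end{cases}\tag{1}
$$

The domain $\Omega\subset\mathbb R^2$ is bounded, connected and smooth, $\omega\subset\Omega$ is open and nonempty, and $\nu>0$. We assume that

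$$
\begin{gathered}K\subset L^2(\omega)\text{ is closed and convex, contains a ball of }L^\infty(\omega)\text{ about }0,\\ \text{and is bounded if }\alpha=0.\end{gathered}\tag{2}
$$

The target $y_d$ solves the same equations with $u=0$ and a different initial state. It is bounded in the sense of (3) below. It need not be small, decaying or stable.

Casas and Kunisch [6] analyzed this cost functional for forces and targets that are integrable in time in suitable norms. They showed that the optimal controls vanish after a finite time. The reason is that the fluid at rest is exponentially stable, so the adjoint state eventually falls below the threshold $\beta$. As they note, their problem is not one of stabilization. In flow control, however, the target is usually unstable. The control can then be switched off only if the state lies exactly on the stable set of the target. The question is whether an optimal control reaches this set in finite time, or only approaches it.

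We show that the answer is governed by the neutral directions of the target, and not by the unstable ones. Let $y_d$ be distributed according to an ergodic shift-invariant measure. A single steady or periodic flow is a special case.

- **No zero exponent (Theorem 4.1).** For almost every target, every local minimizer of finite cost shuts down in finite time, and the state converges exponentially. The cost is finite for small initial errors.
- **Necessity (Theorem 4.2).** Shutdown followed by exponential convergence holds uniformly with respect to small initial errors and to $\alpha>0$ if and only if zero is not a Lyapunov exponent. The sharp shutdown time is given by (13) and is independent of $\alpha$, $\beta$ and $K$. For a time-independent force, the only such targets are the hyperbolic steady states.
- **Limit cycles (Theorem 4.4).** Let the target be a hyperbolic limit cycle whose periodic adjoint mode has nonconstant norm on $\omega$. Let $\alpha>0$ and let $K$ contain a ball of $L^2(\omega)$. Then every optimal state of finite cost converges either exponentially or exactly like $t^{-4k-1}$, where $k=1$ if the maxima of that norm are nondegenerate. In the second case the control acts in every late period. This case occurs for arbitrarily small initial errors, even for an orbitally stable cycle.

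Three difficulties have to be overcome. First, an arbitrarily small change of an optimal control can make the cost infinite, so $J$ cannot be differentiated. Second, the adjoint state along an unstable flow is not determined by a condition at infinity. We bound it by using the sparsity term itself. Third, along a chaotic flow the constants of hyperbolicity are unbounded in time, and the mere convergence $y_u-y_d\to0$ does not force the adjoint state to decay. We first prove that the remaining cost contracts at a set of times of positive density.

Let us describe the closest earlier work. Shutdown near stable steady states of semilinear parabolic equations goes back to [4]. Our derivation of the optimality system uses finite horizon approximations, as in [5]. Agrachev and Kazandjian [1] consider $\dot x=Ax+Bu$ in $\mathbb R^n$ with the cost $\int|u|\,dt$. They prove that optimal controls have compact support if $A$ is hyperbolic, and show by examples that the infimum need not be attained otherwise. Related results for finite-dimensional linear systems are given in [12, 14], and discounted problems are treated in [9]. Exponential stabilization to nonstationary Navier–Stokes flows is due to Barbu, Rodrigues and Shirikyan [2], and Lemma 2.2 is a variant of their truncated observability inequality. The exponential turnpike theorems of [16] for steady and periodic regimes concern smooth costs. We know of no earlier shutdown theorem for unstable Navier–Stokes flows or for nonuniformly hyperbolic trajectories, and of no earlier version of the decay law in Theorem 4.4. Our setting does not contain that of [6], where the target need not be a solution and rougher forces are admitted.

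Section 2 collects estimates for the state equation and the facts from ergodic theory that we use. Section 3 gives optimality conditions without any stability assumption. The main results are proved in Section 4. Two technical lemmas are proved in the Appendix.

**Notation**

All function spaces consist of $\mathbb R^2$-valued functions, with the Euclidean norm on $\mathbb R^2$. As usual, $H\subset L^2(\Omega)$ and $V\subset H_0^1(\Omega)$ are the spaces of divergence free fields, $A$ is the Stokes operator, and $B(v,w)=(v\cdot\nabla)w\in V'$; see [15]. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and add the index $\omega$ for $L^2(\omega)$. We fix $\tau>0$ and set

$$
t_n=n\tau,\qquad I_n=[t_n,t_{n+1}],\qquad Y_n=C(I_n;H)\cap L^2(I_n;V).
$$

For a function $z$ of time, $z_n$ means $z(t_n)$.

The constants $C$ may depend on $\Omega,\omega,\nu,\tau,\beta$ and on the bound in (3), and in Section 4 also on $y_d$. Unless stated otherwise, **they do not depend on $\alpha$ or $K$**. The smallness thresholds $\delta,\delta_i$ may depend on $\alpha$ and $K$.

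## 2. Analysis of the state equation

Fix $M_0>0$. Let $\mathcal X$ be the set of functions $y_d:\mathbb R\to H^2(\Omega)\cap V$ such that

$$
\|y_d\|_{L^\infty(\mathbb R;H^2(\Omega))}+\|\partial_ty_d\|_{L^\infty(\mathbb R;L^2(\Omega))}\le M_0. \tag{3}
$$

With the topology of locally uniform convergence on $\bar\Omega\times\mathbb R$, this is a compact metrizable space. It is invariant under the shift $Sy_d=y_d(\cdot+\tau)$. For instance, if $f,\partial_tf\in L^\infty(\mathbb R;L^2(\Omega))$, the complete bounded trajectories of the uncontrolled system satisfy (3) for some $M_0$.

The error $z=y_u-y_d$ solves

$$
z'+L(t)z+B(z,z)=\chi_\omega u,\qquad z(0)=z_0:=y_0-y_d(0),\tag{4}
$$

where $L=\nu A+B(y_d,\cdot)+B(\cdot,y_d)$. The force no longer appears. For $z_0\in H$ and $u$ locally square integrable, (4) has a unique solution, which belongs to every $Y_n$ and depends smoothly on $(z_0,u)$. Ladyzhenskaya's inequality gives

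$$
\|B(v,w)\|_{L^2(I_n;V')}\le C\|v\|_{Y_n}\|w\|_{Y_n}.\tag{5}
$$

Let $U(t,s)$ be the evolution operator of $w'+Lw=0$, and let $U_z(t,s)$ be the one obtained by replacing $y_d$ with $y_d+z$. These operators are strongly continuous in $(t,s)$ and compact for $t>s$. Moreover, $U(t,s)$ is injective by backward uniqueness [3].

We call $\psi$ a *free adjoint solution* if $\psi(s)=U(t,s)^*\psi(t)$ for $s\le t$. This means that $\psi$ is divergence free, vanishes on $\partial\Omega$, and solves

$$
-\partial_t\psi-\nu\Delta\psi-(y_d\cdot\nabla)\psi-(\nabla\psi)^Ty_d+\nabla\pi=0.
$$

Such a function satisfies $\|\psi\|_{Y_n}\le C\|\psi_{n+1}\|$. We use the following unique continuation property, which follows from the Carleman estimate of [7] under (3): *a free adjoint solution on $I_n$ that vanishes on $\omega\times I_n$ vanishes identically.*

Throughout the paper we write

$$
Z_n=\|z\|_{Y_n},\qquad m_n=\int_{I_n}\|u\|_\omega\,dt .
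$$

**Lemma 2.1.** *The solution of (4) satisfies*

$$
Z_n\le C(\|z_n\|+m_n),\qquad \|z_{n+1}\|^2\le C\Big(\int_{I_n}\|z\|^2dt+m_n^2\Big),\tag{6}
$$

$$
\|z-U(\cdot,t_n)z_n\|_{Y_n}\le C(m_n+Z_n^2).\tag{7}
$$

*It differs by at most $CZ_n^2$ in $Y_n$ from the solution of $w'+Lw=\chi_\omega u$, $w(t_n)=z_n$. If $\|z\|_{Y_n},\|\tilde z\|_{Y_n}\le M$ and $s\le t$ lie in $I_n$, then*

$$
\|U_z(t,s)-U_{\tilde z}(t,s)\|\le C_M\|z-\tilde z\|_{Y_n}.\tag{8}
$$

*For $s=t_n$ the same bound holds for these operators as maps from $H$ into $Y_n$.*

**Lemma 2.2.** *There is a constant $C_o$ such that, for all $y_d\in\mathcal X$ and all $n$, every free adjoint solution on $I_n$ satisfies*

$$
\|\psi_n\|\le\frac14\|\psi_{n+1}\|+C_o\int_{I_n}\|\psi\|_{L^1(\omega)}\,dt.\tag{9}
$$

*For every $x\in H$ there is a control $v$ with $\|v\|_{L^\infty(\omega\times I_n)}\le C_o\|x\|$ such that the solution of $w'+Lw=\chi_\omega v$, $w(t_n)=x$, satisfies $\|w_{n+1}\|\le\frac14\|x\|$.*

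Both lemmas are proved in the Appendix.

Now let $\mathbb P$ be an $S$-invariant ergodic probability measure on $\mathcal X$. The map $y_d\mapsto U(\tau,0)$ is norm continuous, with compact injective values. Hence the multiplicative ergodic theorem and its tempered estimates apply [10, 13]. We use them in the following form.

**Theorem 2.3.** *There is a set of real numbers, the Lyapunov exponents, which is bounded above and has no finite accumulation point, with the following properties on an invariant set of full measure.*

*(i) The exponents are exactly the finite values of $\lim_n\frac1n\log\|U(t_n,0)x\|$, $x\in H$.*

*(ii) There is a measurable finite rank projection $P(y_d)$ whose kernel consists of the vectors with negative growth rate. The projections $P_n=P(S^ny_d)$ satisfy $U(t_j,t_n)P_n=P_jU(t_j,t_n)$, and $U(t_j,t_n)$ is a bijection between their ranges. This defines $U(t_j,t_n)P_n$ also for $j<n$.*

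*(iii) Set $G_{j,n}=U(t_j,t_n)(\mathrm{Id}-P_n)$ for $j\ge n$, and $G_{j,n}=-U(t_j,t_n)P_n$ for $j<n$. There is $\lambda>0$ such that, for each $\lambda'$ smaller than all nonnegative exponents, there is a measurable function $k\ge1$ for which $k_n=k(S^ny_d)=e^{o(n)}$, $\|P_n\|\le k_n$, and*

$$
\|G_{j,n}\|\le k_ne^{-\lambda(j-n)}\quad(j\ge n),\qquad \|G_{j,n}\|\le k_ne^{-\lambda'(n-j)}\quad(j<n).\tag{10}
$$

We call $\mathbb P$ *hyperbolic* if zero is not an exponent. In this case we take $\lambda'=\lambda$, after decreasing $\lambda$. If $\mathbb P$ is the Dirac mass at a steady or $\tau$-periodic flow, hyperbolicity means that $U(\tau,0)$ has no eigenvalue of modulus one.

**Lemma 2.4.** *Let $\xi_n=U(t_{n+1},t_n)^*\xi_{n+1}+g_n^*$ for $n\ge0$, with $\|\xi_n\|\le e^{o(n)}$. Then*

$$
\xi_n=(U(0,t_n)P_n)^*\xi_0+\sum_{j\ge0}G_{j,n}^*g_j^*.\tag{11}
$$

*If $\mathbb P$ is hyperbolic and $z_{n+1}=U(t_{n+1},t_n)z_n+g_n$ with $(z_n)$ bounded, then*

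$$
z_n=G_{n,0}z_0+\sum_{j\ge0}G_{n,j+1}g_j.\tag{12}
$$

**Proof.** If $w_{j+1}=U(t_{j+1},t_j)w_j$, then $(\xi_j,w_j)-(\xi_{j+1},w_{j+1})=(g_j^*,w_j)$. Sum this over $j\ge n$ with $w_j=U(t_j,t_n)(\mathrm{Id}-P_n)x$, and over $0\le j<n$ with $w_j=U(t_j,t_n)P_nx$. This gives (11). For (12), iterate $(\mathrm{Id}-P_j)z_j$ forward from $j=0$, and $P_jz_j$ backward from infinity. In both cases the terms at infinity vanish by (10). □

Let $\mathcal N=\mathcal N(y_d)$ be the space of free adjoint solutions on $[0,\infty)$ with $\|\psi_n\|\le e^{o(n)}$. By (11), each of them has the form $\psi_n=(U(0,t_n)P_n)^*p$ with $p\in H$. Conversely, this formula defines an element of $\mathcal N$ for every $p$, since $\lambda'$ in (10) can be any negative number. Thus $\mathcal N$ is finite-dimensional. We define the contact sets and the critical time by

$$
\mathcal T(\psi)=\Big\{t\ge0:\|\psi(t)\|_\omega=\sup_{s\ge0}\|\psi(s)\|_\omega\Big\},\qquad T_*=\sup\bigcup_{\psi\in\mathcal N\setminus\{0\}}\mathcal T(\psi),\tag{13}
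$$

with $T_*=0$ if $\mathcal N=\{0\}$. If $\mathbb P$ is hyperbolic, the elements of $\mathcal N$ decay exponentially, and $\sup_s\|\psi(s)\|_\omega$ is a norm on $\mathcal N$ by unique continuation. Hence $T_*<\infty$ in this case.

## 3. Analysis of the optimal control problem (P)

In this section $y_d\in\mathcal X$ is arbitrary. Let

$$
h(v)=\frac\alpha2\|v\|_\omega^2+\beta\|v\|_\omega+I_K(v),
$$

where $I_K$ is the indicator function of $K$. By (2) there is $\varrho>0$ such that

$$
\|v\|_{L^\infty(\omega)}\le\varrho\quad\Longrightarrow\quad h(v)\le2\beta\|v\|_\omega.\tag{14}
$$

We set

$$
\ell_n=\int_{I_n}\Big(\frac12\|z\|^2+h(u)\Big)dt\quad(n\ge0),\qquad \ell_{-1}=\|z_0\|^2,\qquad R_n=\sum_{j\ge n}\ell_j .
$$

Since $\beta m_n\le\ell_n$, (6) implies

$$
\|z_n\|^2\le C\ell_{n-1},\qquad m_n+Z_n^2\le C(\ell_{n-1}+\ell_n)\qquad\text{if }\ell_{n-1},\ell_n\le1.\tag{15}
$$

Our first lemma bounds the optimal cost by the distance to a decaying solution of the linearized equation.

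**Lemma 3.1.** *There is $\delta_0>0$ with the following property. Let $x,\zeta\in H$ and*

$$
E:=\|x-\zeta\|+\sum_{j\ge n}\|U(t_j,t_n)\zeta\|^2\le\delta_0 .
$$

*Then there is a control on $(t_n,\infty)$ whose cost, starting from $z(t_n)=x$, is at most $CE$.*

**Proof.** Put $\zeta_j=U(t_j,t_n)\zeta$ and $d_j=z_j-\zeta_j$. On $I_j$ apply the control that Lemma 2.2 associates with $d_j$. By Lemma 2.1, $Z_j\le C(\|\zeta_j\|+\|d_j\|)$ and

$$
\|d_{j+1}\|\le\tfrac14\|d_j\|+C_1(\|d_j\|^2+\|\zeta_j\|^2).
$$

For small $\delta_0$, induction gives $\|d_j\|\le(1+C_1)E$ and $\|d_{j+1}\|\le\frac12\|d_j\|+C_1\|\zeta_j\|^2$. Hence $\sum_j\|d_j\|\le CE$. After decreasing $\delta_0$, (14) applies to the controls. The cost is then at most $C\sum_j(Z_j^2+\|d_j\|)\le CE$. □

Taking $\zeta=0$, we see that $\inf J\le C\|z_0\|$ for small $z_0$.

We will need to vary the initial state as well. Let $D\subset H$ be closed, bounded and convex, and let $\Phi$ be a continuous convex polynomial of degree at most two on $H$. Writing $J(z_0,u)$ for the cost, we consider

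$$
\text{(Q)}\qquad\min\{J(z_0,u)+\Phi(z_0):\ z_0\in D,\ u(t)\in K\text{ for a.a. }t\}.
$$

Problem (P) is the case in which $D$ is a single point. By a *solution* we always mean a minimizer of finite cost.

**Theorem 3.2.** *If some admissible pair has finite cost, then (Q) has a solution. For every solution $(z_0,u)$ there is a bounded, weakly continuous function $\varphi:[0,\infty)\to H$ such that*

$$
\varphi(s)=U_z(t,s)^*\varphi(t)+\int_s^tU_z(t',s)^*z(t')\,dt'\qquad(0\le s\le t),\tag{16}
$$

$$
-\varphi(t)|_\omega\in\partial h(u(t))\qquad\text{for a.a. }t,\tag{17}
$$

$$
(\varphi(0)+\Phi'(z_0),x-z_0)\ge0\qquad\text{for all }x\in D.\tag{18}
$$

*There is $\delta_1>0$ such that $\sup_t\|\varphi(t)\|\le C$ whenever $R_{-1}\le\delta_1$.*

Before the proof we record two consequences of these relations. By (8) and (16), for $s\le t$ in $I_n$,

$$
\|\varphi(s)-U(t,s)^*\varphi(t)\|\le CZ_n(1+\|\varphi(t)\|)\qquad\text{if }Z_n\le1.\tag{19}
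$$

For larger $Z_n$ the same holds with a constant depending on $Z_n$. Next, test (17) with $0$ and with small multiples of bounded functions. This gives, for almost all $t$,

$$
\|\varphi(t)\|_\omega<\beta\ \Longrightarrow\ u(t)=0,\qquad\qquad u(t)=0\ \Longrightarrow\ \|\varphi(t)\|_\omega\le\beta.\tag{20}
$$

**Proof.** By (2), a bound on the cost bounds $u$ in $L^2(I;L^2(\omega))$. If initial states and controls converge weakly, the states converge in $L^2(0,T;H)$ for each $T$, by the Aubin–Lions lemma. Thus $J+\Phi$ is weakly lower semicontinuous, and a solution exists. Fix a solution $(z_0,u)$.

*Step 1. Approximation.* Let $J_N$ be the cost on $(0,t_N)$. Let $(x^N,u^N)$ minimize

$$
J_N(x,v)+\Phi(x)+\frac12\|x-z_0\|^2+\frac12\int_0^{t_N}\|v-u\|_\omega^2\,dt,\qquad x\in D.
$$

The minimum is at most $J(z_0,u)+\Phi(z_0)$. Extend $u^N$ by zero. Every weak limit $(x,v)$ of a subsequence satisfies

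$$
J(z_0,u)+\Phi(z_0)\le J(x,v)+\Phi(x)\le\liminf\big[J_N(x^N,u^N)+\Phi(x^N)\big].
$$

Hence $x^N\to z_0$ in $H$, $u^N\to u$ in $L^2(I;L^2(\omega))$, and $J_N(x^N,u^N)\to J(z_0,u)$. Lower semicontinuity on bounded intervals then gives

$$
\limsup_{N\to\infty}\sum_{j=n}^{N-1}\ell_j^N\le R_n\qquad\text{for every }n\ge-1.
$$

Let $z^N$ be the state, and let $\varphi^N$ solve (16) along $z^N$ with $\varphi^N(t_N)=0$. The finite horizon optimality conditions are

$$
-\varphi^N|_\omega-(u^N-u)\in\partial h(u^N)\quad\text{a.e.},
$$

and (18) with $\varphi^N(0)+\Phi'(x^N)+x^N-z_0$ tested against $x-x^N$.

*Step 2. A uniform bound.* Choose $n_0\ge0$ with $R_{n_0-1}\le\delta_1$. By Step 1 and (15), $m_n^N+(Z_n^N)^2\le C\delta_1$ for all large $N$ and $n_0\le n<N$.

Test the inclusion of Step 1 with $v=-\varrho\varphi^N/|\varphi^N|$, taken as zero where $\varphi^N=0$. Using (14) and $h\ge0$, we get

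$$
\varrho\|\varphi^N\|_{L^1(\omega)}\le2\beta\varrho|\omega|^{1/2}+\|\varphi^N\|\,\|u^N\|_\omega+\|u^N-u\|_\omega\big(\varrho|\omega|^{1/2}+\|u^N\|_\omega\big).
$$

The integral of the last term over $I_n$ tends to zero as $N\to\infty$, uniformly in $n$. Apply (9) to $U(t_{n+1},\cdot)^*\varphi^N_{n+1}$ and use (19). For large $N$ this yields

$$
\|\varphi_n^N\|\le\tfrac14\|\varphi^N_{n+1}\|+C\big(Z_n^N+m_n^N/\varrho\big)\big(1+\|\varphi^N_{n+1}\|\big)+C.
$$

If $\delta_1$ is small, the right side is at most $\frac12\|\varphi^N_{n+1}\|+C$. Since $\varphi^N(t_N)=0$, we obtain $\|\varphi^N\|\le C$ on $[t_{n_0},t_N]$. Then (16) gives a bound on $[0,t_{n_0}]$ that is independent of $N$. If $R_{-1}\le\delta_1$, we can take $n_0=0$.

*Step 3. Passage to the limit.* Along a subsequence, $\varphi_n^N$ converges weakly for every $n$, and $u^N(t)\to u(t)$ for almost all $t$. Also $z^N\to z$ in each $Y_n$. By (8), (16) and the compactness of $U_z(t,s)$, the sequence $\varphi^N(s)$ converges strongly for every $s$. The limit satisfies (16) and (18). It satisfies (17) because $\partial h$ has a closed graph. Weak continuity follows from (16). □

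## 4. Detailed analysis of the long time behavior

We consider the following behavior of a solution of (P):

$$
u=0\ \text{ a.e. in }(T,\infty),\qquad\|z(t)\|\le C_*e^{-\kappa t}\|z_0\|\ \text{ for all }t\ge0.\tag{21}
$$

### 4.1. Case of nonzero Lyapunov exponents

**Theorem 4.1.** *Let $\mathbb P$ be hyperbolic. For almost every $y_d$ the following statements hold for all $\beta>0$.*

*(a) Let $y_0\in H$, and let $\alpha\ge0$ and $K$ satisfy (2). Every local minimizer of (P) in the $L^2(I;L^2(\omega))$ sense with finite cost vanishes after a finite time, and $\|y_u(t)-y_d(t)\|$ decays exponentially.*

*(b) There are $C_*,\kappa>0$ with the following property. For every $T>T_*$ and all $\alpha\ge0$ and $K$ satisfying (2), there is $\delta>0$ such that, if $\|z_0\|\le\delta$, then (P) has a solution and every solution satisfies (21).*

**Proof.** The function $\sup_{j\ge0}e^{-\lambda j/2}k_j$ is finite almost everywhere. Choose $\bar k$ such that it is at most $\bar k$ on a set of positive measure. Call $n$ *good* if

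$$
k_j\le\bar k\,e^{\lambda(j-n)/2}\qquad\text{for all }j\ge n.
$$

By Birkhoff's theorem, the good integers have positive density for all $y_d$ in an invariant set of full measure. Fix such a $y_d$.

It suffices to treat global minimizers. Indeed, let $u$ be a local minimizer. By (2), every control on $(t_n,\infty)$ with cost at most $R_n$ has small $L^2$ norm when $n$ is large. Hence the restriction of $u$ to $(t_n,\infty)$ is globally optimal for large $n$, and we can replace $y_d$ by $S^ny_d$.

Let $u$ be a solution, and choose $n_0\ge0$ with $R_{n_0-1}\le\delta_2$, where $\delta_2\le\delta_1$ is small. For part (b), Lemma 3.1 gives existence and $R_{-1}\le C\|z_0\|$, so we take $n_0=0$. For part (a), the constants in (22) and in Step 2 may depend on the solution.

*Step 1. Exponential decay of the remaining cost.* Let $n\ge n_0$ be good. The restriction of $u$ to $(t_n,\infty)$ is optimal. Apply Lemma 3.1 with $x=z_n$ and $\zeta=(\mathrm{Id}-P_n)z_n$, which is possible if $\delta_2$ is small. This gives

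$$
R_n\le C\big(\|P_nz_n\|+\|z_n\|^2\big).
$$

Put $g_j=z_{j+1}-U(t_{j+1},t_j)z_j$. By (7) and (15), $\|g_j\|\le C(\ell_{j-1}+\ell_j)$ for $j\ge n_0$. By (12), $P_nz_n=\sum_{j\ge n}G_{n,j+1}g_j$. Since $n$ is good, (10) and (15) imply

$$
R_n\le C_1\sum_{j\ge n-1}e^{-\lambda(j-n)/2}\ell_j .
$$

Choose an integer $l$ with $C_1e^{-\lambda l/2}\le\frac12$, and split the sum at $j=n+l$. We obtain

$$
R_{n+l}\le R_n\le C_2(R_{n-1}-R_{n+l})+\tfrac12R_{n+l}.
$$

Thus $R_{n+l}\le qR_{n-1}$ with $q=C_2/(C_2+\frac12)<1$. The sequence $R_n$ is nonincreasing, and the good integers contain an $(l+1)$-separated subset of positive lower density. Hence there is $\kappa'\in(0,\lambda/2)$, depending only on $y_d$ and $\beta$, such that

$$
m_n+Z_n^2\le CR_{n-1}\le Ce^{-2\kappa'n}R_{n_0-1}\qquad(n\ge n_0).\tag{22}
$$

*Step 2. Shutdown.* Let $\varphi$ be given by Theorem 3.2. By (19), the sequence $\varphi_n$ satisfies the recursion of Lemma 2.4 with $\|g_n^*\|\le CZ_n\le Ce^{-\kappa'n}$. Therefore

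$$
\|\varphi_n\|\le k_n\Big(e^{-\lambda n}\|\varphi_0\|+C\sum_{j\ge0}e^{-\lambda|n-j|}e^{-\kappa'j}\Big)\le Ce^{-\kappa'n/2}.
$$

By (19) and (20), $u$ vanishes after some time $T_0$. This proves (a).

In case (b), $T_0$ is the same for all small $z_0$. Moreover, (22) gives $\|g_j\|\le Ce^{-2\kappa'j}\|z_0\|$. Inserting this in (12) and using (6), we obtain the estimate in (21) with $\kappa=\kappa'/\tau$.

*Step 3. The shutdown time.* Let $T_*<T<T_0$. Suppose that $z_0^i\to0$ and that corresponding solutions $u^i$ do not vanish almost everywhere on $(T,T_0)$. The adjoint states $\varphi^i$ are uniformly bounded, and $\sup_nZ_n^i\to0$. By (19) and the compactness of $U(t_{n+1},t_n)$, a subsequence of $\varphi^i$ converges locally uniformly to a bounded free adjoint solution $\psi$.

We may assume that $u^i(t)\to0$ almost everywhere. Then (17) gives $-\psi|_\omega\in\partial h(0)$, so $\|\psi(t)\|_\omega\le\beta$ for all $t$. By the definition of $T_*$, this inequality is strict on $[T,T_0]$. Hence $\|\varphi^i\|_\omega<\beta$ on $[T,T_0]$ for large $i$, which contradicts (20). □

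### 4.2. Case of a zero Lyapunov exponent

Fix $\beta$ and $K$. We say that $y_d$ has the *uniform shutdown property with time $T$* if there are $C_*,\kappa>0$ such that, for every $\alpha>0$, there is $\delta>0$ for which all solutions of (P) with $\|z_0\|\le\delta$ satisfy (21). The radius $\delta$ may depend on $\alpha$ in any way.

**Theorem 4.2.** *The following statements are equivalent.*

*(i) Zero is not a Lyapunov exponent.*

*(ii) Almost every $y_d$ has the uniform shutdown property with some finite time.*

*If they hold, then for almost every $y_d$ the property holds with each $T>T_*$ and fails with each $T<T_*$.*

*Suppose in addition that, for almost every $y_d$, the sets $\mathcal T(\psi)$, $\psi\in\mathcal N\setminus\{0\}$, have Lebesgue measure zero. Then the same conclusions hold if the property is required for just one value of $\alpha>0$.*

**Proof.** Theorem 4.1 gives (i) $\Rightarrow$ (ii), and the assertion for $T>T_*$. Assume now that $y_d$ has the property with time $T$. We take $\delta$ so small that Lemma 3.1 applies, and let $D$ be the closed ball of radius $\delta$ about zero.

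For a solution with $z_0\in D$ we have $m_n\le C\|z_0\|$, and $m_n=0$ if $t_n\ge T$. So (6) and (21) give $Z_n\le Ce^{-\kappa t_n}\|z_0\|$. Let $\psi\in\mathcal N$. Integrate

$$
\frac{d}{dt}(\psi,z)=(\psi,u)_\omega-\langle B(z,z),\psi\rangle
$$

over $I$ and use (5). This gives

$$
(\psi(0),z_0)\le\int_0^T\|\psi\|_\omega\|u\|_\omega\,dt+C_1\|z_0\|^2.\tag{23}
$$

In this proof the constants may depend on $\psi,T,C_*,\kappa$, but not on $\alpha$.

*Step 1. Every $\psi\in\mathcal N$ satisfies $\sup_{t\ge0}\|\psi(t)\|_\omega=\max_{t\le T}\|\psi(t)\|_\omega$.* Suppose that $\|\psi\|_\omega\le\beta$ on $[0,T]$. By (23), the pair $(0,0)$ solves (Q) with

$$
\Phi(x)=-(\psi(0),x)+C_1\|x\|^2 .
$$

Theorem 3.2 provides a bounded free adjoint solution $\varphi$ with $\varphi(0)=\psi(0)$ and $\|\varphi\|_\omega\le\beta$ on $[0,\infty)$. By (11), $\varphi=\psi$. The claim follows by homogeneity.

*Step 2. If $\psi\in\mathcal N\setminus\{0\}$, then $\mathcal T(\psi)\subset[0,T]$.* Normalize $\psi$ so that $\sup_t\|\psi(t)\|_\omega=\beta$, and suppose that $t'\in\mathcal T(\psi)$ with $t'>T$. For $0<\varepsilon<1$, let $(z_0,u)$ solve (Q) with

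$$
\Phi(x)=-(1+\varepsilon)(\psi(0),x)+(2C_1+1)\|x\|^2.
$$

The minimum is nonpositive, and $u$ solves (P) for the datum $z_0$. So (23) gives

$$
\|z_0\|^2\le\int_0^T\Big[\big((1+\varepsilon)\|\psi\|_\omega-\beta\big)\|u\|_\omega-\frac\alpha2\|u\|_\omega^2\Big]dt\le\frac{\varepsilon^2\beta^2}{2\alpha}\,|\mathcal T_\varepsilon|,
$$

where $\mathcal T_\varepsilon=\{t\in[0,T]:(1+\varepsilon)\|\psi(t)\|_\omega>\beta\}$.

For small $\varepsilon$, the point $z_0$ is interior to $D$ and $R_{-1}\le\delta_1$. Let $\varphi$ be the adjoint state and $\xi=\varphi-(1+\varepsilon)\psi$. By (18), $\|\xi_0\|\le C\|z_0\|$. By (19), $\xi$ satisfies the recursion of Lemma 2.4 with $\|g_n^*\|\le C\|z_0\|$. Hence (11) and (19) give

$$
\|\xi(t')\|\le C_2\|z_0\|,
$$

where $C_2$ is independent of $\alpha$ and $\varepsilon$.

On the other hand, $\|\varphi(t')\|_\omega\le\beta$ by (20), (21) and weak continuity. Thus $\|\xi(t')\|\ge\varepsilon\beta$. Combining the three estimates and letting $\varepsilon\to0$, we find

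$$
2\alpha\le C_2^2\,|\mathcal T(\psi)\cap[0,T]|.
$$

This is false for large $\alpha$. If $\mathcal T(\psi)$ has measure zero, it is false for every $\alpha>0$. The claim follows, and with it $T\ge T_*$.

*Step 3. (ii) implies (i).* By Step 1 and unique continuation, $\sup_{t\ge0}\|\psi(t)\|_\omega$ is a norm on $\mathcal N(y_d)$ for almost every $y_d$. Let $q_n(y_d)$ be the norm of the shift from $\mathcal N(y_d)$ to $\mathcal N(S^ny_d)$. It is measurable, as a countable supremum of measurable functions. It satisfies

$$
q_n\le1,\qquad q_{n+j}(y_d)\le q_n(y_d)\,q_j(S^ny_d).
$$

Let $t_n>T$ and $\psi\ne0$. By Step 1 for $S^ny_d$, the supremum of $\|\psi\|_\omega$ over $[t_n,\infty)$ is attained. By Step 2 it is smaller than the supremum over $[0,\infty)$. As $\mathcal N$ is finite-dimensional, $q_n(y_d)<1$.

So there are $n$ and $q<1$ with $\mathbb P\{q_n\le q\}>0$. By Birkhoff's theorem, $q_j(y_d)$ decays exponentially for almost every $y_d$. Iterating (9) gives $\|\psi_j\|\le C\sup_{t\ge t_j}\|\psi(t)\|_\omega$. Hence every $\psi\in\mathcal N$ decays exponentially.

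Suppose that some $x\in H$ has growth rate zero. Then $P_0x\ne0$. Take $\psi\in\mathcal N$ with $\psi(0)=P_0^*P_0x$. We obtain

$$
\|P_0x\|^2=(\psi(0),x)=(\psi_j,U(t_j,0)x)\to0,
$$

a contradiction. □

**Corollary 4.3.** *Let $f\in L^2(\Omega)$ be independent of time, and let $\mathbb P$ be concentrated on solutions with this force. Then statement (ii) of Theorem 4.2 holds if and only if $\mathbb P$ is the Dirac mass at a steady state for which $L$ has no eigenvalue on the imaginary axis.*

**Proof.** The function $\partial_ty_d$ solves the linearized equation and is bounded. If $\partial_ty_d(0)\neq0$ with positive probability, then by Poincaré recurrence $\partial_ty_d(t_n)$ does not tend to zero with positive probability. So zero is an exponent. Otherwise almost every $y_d$ is steady, and ergodicity makes $\mathbb P$ a Dirac mass. In that case $U(\tau,0)=e^{-\tau L}$, and Theorem 4.2 gives the claim. □

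If a contact set has positive measure, as for a steady state with a zero eigenvalue, we do not decide whether (21) can hold for one fixed $\alpha$.

### 4.3. Case of a limit cycle

We now fix all parameters and describe what replaces shutdown. In this subsection constants may depend on $\alpha$ and $K$. We assume:

- **(H1)** $f\in L^2(\Omega)$ is independent of time, and $y_d$ is a nonconstant $\tau$-periodic solution. The number $1$ is an algebraically simple eigenvalue of $M=U(\tau,0)$, and it is the only eigenvalue of modulus one.
- **(H2)** If $\psi\neq 0$ is the $\tau$-periodic free adjoint solution, which is unique up to a factor, then $b(t)=\|\psi(t)\|_\omega$ is not constant.
- **(H3)** $\alpha>0$, and $K$ contains a ball of $L^2(\omega)$ about zero, of radius $\gamma$.

Normalize $\psi$ by $\max b=1$. Let $e$ be the multiple of $\partial_ty_d$ with $(\psi,e)\equiv1$, and put

$$
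a=\int_0^\tau\|e(t)\|^2dt .
$$

Let $P^+$ and $P^-$ be the spectral projections of $M$ for the parts of the spectrum outside and inside the unit circle, and let $E^+=P^+H$.

The functions $y_d$ and $\psi$ are real analytic in time with values in $D(A^{3/4})$; see [8, Section 3.4]. So $1-b^2$ has finitely many zeros per period, all of even order. Let $2k$ be the largest order, and set $r=1+\frac1{2k}\in(1,\frac32]$. There is $c>0$ such that, as $s\downarrow0$,

$$
\big|\{t\in I_0:\beta(1-b)<s\}\big|\sim\alpha crs^{r-1},\qquad\frac1\alpha\int_0^\tau\big(s-\beta(1-b)\big)^+dt\sim cs^r .
$$

**Theorem 4.4.** *Assume (H1)–(H3). There is $\Theta>0$, independent of $y_0$, such that the following holds.*

*(a) For every solution of (P), either $\|z(t)\|$ decays exponentially, or there is $\sigma\in\{-1,1\}$ such that*

$$
\lim_{t\to\infty}\big\|t^{4k+1}z(t)-\sigma\Theta e(t)\big\|=0,\qquad\big|\{t\in I_n:u(t)\ne0\}\big|\sim\frac{(4k+1)(4k+2)\,\alpha}{a\,n^2}.\tag{24}
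$$

*(b) For every $\Lambda>0$ there is $\delta>0$ with the following property. If $0<\|x\|\le\delta$ and $\|x\|\le\Lambda|(\psi(0),x)|$, then there is $v\in E^+$ with $\|v\|\le C\|x\|$ such that, for $z_0=x+v$, problem (P) has a solution and all its solutions satisfy (24).*

For a stable cycle, $E^+=\{0\}$, so (b) applies to all small initial errors in the cone $\|z_0\|\le\Lambda|(\psi(0),z_0)|$. If the maxima of $b$ are nondegenerate, then $k=1$. The error then decays like $t^{-5}$, and the control is active for a time asymptotic to $30\alpha/(an^2)$ in the $n$-th period. This time does not depend on $\beta$ or on the initial state.

**Proof.** Let $u$ be a solution with adjoint state $\varphi$. We set

$$
\theta_n=(\psi(0),z_n),\qquad p_n=(\varphi_n,e(0)),\qquad\eta_n=(|p_n|-\beta)^+,
$$

$$
\hat z_n=z_n-\theta_ne(0),\qquad\hat\varphi_n=\varphi_n-p_n\psi(0),\qquad\epsilon_n=\sup_{t\in I_n}\|\varphi(t)-p_n\psi(t)\|.
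$$

Thus $\theta_n$ is the phase error, and $\eta_n$ measures how far the adjoint state exceeds the threshold. By (15), $\sum_n(m_n+Z_n^2)<\infty$. Constants may depend on $\sup_t\|\varphi(t)\|$.

*Step 1. Basic estimates.* Let $N$ be such that $Z_n\le1$ for $n\ge N$, and put

$$
d=\|P^-z_N\|+\|(P^+)^*\varphi_N\|.
$$

Apply the argument of Lemma 2.4 on the hyperbolic subspaces of $M$ and $M^*$, using (7) and (19). For some $\lambda>0$ and all $n\ge N$ we get

$$
\|\hat z_n\|\le Cde^{-\lambda(n-N)}+C\sum_{j\ge N}e^{-\lambda|n-j|}(m_j+Z_j^2),\tag{25}
$$

$$
\|\hat\varphi_n\|\le Cde^{-\lambda(n-N)}+C\sum_{j\ge N}e^{-\lambda|n-j|}Z_j.\tag{26}
$$

Also by (7) and (19),

$$
\begin{aligned}
\|z-\theta_ne\|_{Y_n}&\le C(\|\hat z_n\|+m_n+Z_n^2),&\quad|\theta_{n+1}-\theta_n|&\le C(m_n+Z_n^2),\\
\epsilon_n&\le C(Z_n+\|\hat\varphi_{n+1}\|),&|p_{n+1}-p_n|&\le CZ_n.
\end{aligned}\tag{27}
$$

In particular $\epsilon_n\to0$.

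By (17), $u(t)$ minimizes $h(\cdot)+(\varphi(t),\cdot)_\omega$. Without the constraint, the minimizer is

$$
v^*=-\frac1\alpha\big(\|\varphi\|_\omega-\beta\big)^+\frac{\varphi}{\|\varphi\|_\omega}.
$$

We have $u=v^*$ whenever $\|u\|_\omega<\gamma$ or $\|v^*\|_\omega\le\gamma$. Hence $\|u\|_\omega\ge\min\{\gamma,\|v^*\|_\omega\}$. It follows that, if $\eta_n\ge s>0$ and $\epsilon_n\le s/4$, then $m_n$ is bounded below by a positive number depending only on $s$. Therefore $\eta_n\to0$.

Put $s_n=Z_n+\epsilon_n+\eta_n$. By increasing $N$, we make $\varsigma=\sup_{n\ge N}s_n$ as small as needed. Then $u=v^*$ after $t_N$. Since $\big|\,\|\varphi\|_\omega-|p_n|b\,\big|\le\epsilon_n$ on $I_n$, we have there

$$
\big(\eta_n-\eta_n^2/\beta-\epsilon_n-\beta(1-b)\big)^+\le\alpha\|u\|_\omega\le\big(\eta_n+\epsilon_n-\beta(1-b)\big)^+.\tag{28}
$$

In particular $m_n+Z_n^2\le Cs_n^r$.

*Step 2. An alternative.* We prove a dichotomy in the spirit of the ODE lemma of Merle and Zaag [11]. For a bounded nonnegative sequence $(x_n)_{n\ge N}$, define its envelope by

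$$
\bar x_n=\sup_{j\ge N}e^{-\lambda|n-j|/2}x_j.
$$

Then $\bar x_j\le e^{\lambda|n-j|/2}\bar x_n$ and $\sum_je^{-\lambda|n-j|}x_j\le C\bar x_n$. Fix $\Lambda_1\ge1$ and set

$$
D_n=\Lambda_1^{-1}de^{-\lambda(n-N)/2},\qquad c_n=|\theta_n|+\rho\eta_n,\qquad x_n=\max\{c_n,D_n\},
$$

where $\rho\in(0,1)$ will be chosen. Note that $\bar D=D$.

From (25)–(27), with constants depending on $\Lambda_1$ but not on $\rho$,

$$
\bar Z_n\le C\big(\bar x_n+\varsigma^{r-1}\bar s_n\big),\qquad\bar s_n\le C(\bar Z_n+D_n)+\bar\eta_n .
$$

For small $\varsigma$ this gives $\bar s_n\le C\rho^{-1}\bar x_n$. Using (27) again,

$$
|c_{n+1}-c_n|\le C\big(\rho+\varsigma^{r-1}/\rho\big)\bar x_n\le\iota\,\bar x_n .
$$

We choose first $\rho$ and then $\varsigma$ so that $\iota e^{\lambda/2}<1-e^{-\lambda/2}$.

We claim that $\bar x=x$. If $\bar x_n>x_n$, then the supremum defining $\bar x_n$ equals $e^{-\lambda|n-j|/2}c_j$ for some $j\ne n$, and $\bar x_j=c_j>0$. Let $j'$ be the neighbor of $j$ in the direction of $n$. Then

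$$
c_{j'}\ge(1-\iota e^{\lambda/2})c_j>e^{-\lambda/2}c_j,
$$

which contradicts the maximality of $j$.

Consequently, if $c_n\ge D_n$ and $c_n>0$, then $c_{n+1}>e^{-\lambda/2}c_n\ge D_{n+1}$. So there are two cases. Either $x_n=D_n$ for all $n\geq N$, and $z$ decays exponentially, or $x_n=c_n>0$ for all large $n$. We show that the second case implies (24). In Steps 3–5 the constants may depend on the solution.

*Step 3. A planar system.* For large $n$ and all $j\ge N$ we have

$$
s_j\le Cx_j\le Ce^{\lambda|n-j|/2}c_n,\qquad de^{-\lambda(n-N)}=O(c_n^2).
$$

Since $r<2$, (25) and (27) give $\|z-\theta_je\|_{Y_j}\le Cx_j^r$ and

$$
|\theta_j-\theta_n|\le C|j-n|e^{r\lambda|j-n|/2}c_n^r.
$$

Inserting these bounds in (26) and (27), we obtain

$$
\|z-\theta_ne\|_{Y_n}+m_n=O(c_n^r),\qquad Z_n+\epsilon_n+\|\hat\varphi_{n+1}\|=O(|\theta_n|+\eta_n^r).\tag{29}
$$

Let $\sigma_n=\operatorname{sign}p_n$. Where $u\ne0$ in $I_n$, both $|p_n|$ and $\|\varphi\|_\omega$ equal $\beta+o(1)$. Hence $(\psi,u)_\omega=-(\sigma_n+o(1))\|u\|_\omega$ there, and

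$$
\theta_{n+1}-\theta_n=-(\sigma_n+o(1))m_n+O(Z_n^2).
$$

If $\epsilon_n\le\eta_n/4$, then $\eta_n^r=O(m_n)$ by (28). Otherwise $\eta_n=O(|\theta_n|)$ by (29). In both cases $Z_n^2=O(\theta_n^2)+o(m_n)$. Therefore

$$
\theta_{n+1}=\theta_n+O(\theta_n^2)-(\sigma_n+o(1))m_n.\tag{30}
$$

Next let $w=U_z(\cdot,t_n)e(0)-e$ on $I_n$. Then $\|w\|_{Y_n}=O(Z_n)$, $w(t_n)=0$, and

$$
w'+Lw=-B(z,e+w)-B(e+w,z).
$$

By (16),

$$
p_n=p_{n+1}+(\varphi_{n+1},w_{n+1})+\int_{I_n}(z,e+w)\,dt,
$$

while the equation for $w$ gives

$$
(\psi(0),w_{n+1})=-2\theta_n\int_0^\tau\langle B(e,e),\psi\rangle\,dt+O\big(\|z-\theta_ne\|_{Y_n}+Z_n^2\big).
$$

The integral vanishes. Indeed, differentiating $e'+Le=0$ shows that $e''+Le'$ is a nonzero constant multiple of $B(e,e)$, and the pairing of $e''+Le'$ with $\psi$ is the derivative of the periodic function $(\psi,e')$. We conclude that

$$
p_{n+1}=p_n-a\theta_n+\zeta_n,\qquad\zeta_n=O(c_n^r),\qquad\sum_n|\zeta_n|<\infty.\tag{31}
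$$

Here we used $|\zeta_n|\le C(\|z-\theta_ne\|_{Y_n}+Z_n^2+Z_n\|\hat\varphi_{n+1}\|)$. This bound is summable by (25)–(27).

*Step 4. The signs stabilize, and $\theta_n=o(\eta_n)$.* Fix $l>0$. We show that

$$
\theta_n>0\quad\text{and}\quad p_n-\beta\le l\theta_n\tag{32}
$$

is impossible for large $n$. Suppose that (32) holds.

- If $p_n>0$, then $c_n=O(\theta_n)$. So $\theta_{n+1}=(1+o(1))\theta_n$ and $p_{n+1}\le p_n-a\theta_n/2$. The quotient $(p_n-\beta)/\theta_n$ decreases by at least $a/4$ if it is nonnegative, and stays negative otherwise.
- If $p_n\le0$, then $\theta_{n+1}\ge\theta_n-C\theta_n^2>0$ and $p_{n+1}\le\beta/2$.

Thus (32) persists, and $p_n<\beta$ after finitely many steps. The sequence $\max\{p_n,\beta/2\}$ is nonincreasing, so $\limsup p_n<\beta$. Since $\epsilon_n\to0$, for large $n$ we have $m_n=0$ whenever $p_n>0$. By (30), $\theta_{n+1}\ge\theta_n(1-C\theta_n)$ for all large $n$. As $\theta_n\to0$, this forces $\sum\theta_n=\infty$. By (31), this contradicts the boundedness of $p_n$.

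The same argument applies to $(-\theta_n,-p_n)$. So for every $l$ and all large $n$, either $\theta_n=0$, or $\theta_n$ has the sign of $p_n$ and $\eta_n>l|\theta_n|$. Since $c_n>0$, we have $\eta_n>0$ in both cases. Since $p_{n+1}-p_n\to0$, the sign $\sigma_n$ is eventually a constant $\sigma$. Hence $\vartheta_n:=\sigma\theta_n\ge0$ and $\vartheta_n=o(\eta_n)$.

*Step 5. Asymptotics.* By (29), $\epsilon_n=o(\eta_n)$. Then (28) gives $m_n\sim c\eta_n^r$, and (31) gives $\eta_{n+1}/\eta_n\to1$. By (30),

$$
\vartheta_n-\vartheta_{n+1}\sim c\eta_n^r .
$$

Summing, $\vartheta_n\sim c\sum_{j\ge n}\eta_j^r$, and hence $\eta_n^r=o(\vartheta_n)$. Now (31) yields

$$
\eta_n-\eta_{n+1}\sim a\vartheta_n .
$$

The Stolz–Cesàro theorem gives $\vartheta_n^2\sim\frac{2c}{(r+1)a}\eta_n^{r+1}$. Consequently

$$
\eta_{n+1}^{-(r-1)/2}-\eta_n^{-(r-1)/2}\to\frac{r-1}2\sqrt{\frac{2ac}{r+1}},\qquad\text{and so}\qquad\eta_n^{r-1}\sim\frac{4k(4k+1)}{ac\,n^2}.
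$$

It follows that $\vartheta_n\sim\Theta t_n^{-4k-1}$ with

$$
\Theta=\frac{4k}{a}\,\tau^{4k+1}\Big(\frac{4k(4k+1)}{ac}\Big)^{2k}.
$$

By (29), $z=\theta_ne+o(\vartheta_n)$ on $I_n$. By (28), the measure of the set where $u\ne0$ in $I_n$ is asymptotic to $\alpha cr\eta_n^{r-1}$. This proves (24), and hence (a).

*Step 6. Proof of (b).* Let $(z_0,u)$ solve (Q) with $\Phi=0$ and

$$
D=\{x+v:\ v\in E^+,\ \|v\|\le\varrho_0\},
$$

where $\varrho_0$ is small and fixed. Write $z_0=x+v$. By Lemma 3.1, $J(z_0,u)\le C\|x\|$. Iterating $P^+z_n$ backward from infinity and using (7) and (15), we get

$$
\|P^+z_0\|\le C\big(\|z_0\|^2+J(z_0,u)\big).
$$

Thus $\|v\|\le C(\|x\|+\|v\|^2)$. For small $\varrho_0$ this gives $\|v\|\le C\|x\|$. In particular $\|v\|<\varrho_0$ when $x$ is small.

Every solution of (P) for this datum $z_0$ also solves (Q). By Theorem 3.2 it has an adjoint state with $\sup_t\|\varphi(t)\|\le C$ and, by (18), $(P^+)^*\varphi_0=0$.

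We can therefore take $N=0$ in Steps 1 and 2. Indeed, $d=\|P^-x\|$, and $\sup_n(m_n+Z_n^2)\le C\|x\|$. By (26), (27) and the lower bound for $m_n$ in Step 1, $\varsigma\to0$ as $x\to0$. Choose $\Lambda_1=\max\{1,\Lambda\|P^-\|\}$. Since $\theta_0=(\psi(0),x)\ne0$, we have $c_0\ge|\theta_0|\ge D_0$ and $c_0>0$. So the second case of Step 2 occurs, and (24) holds. □

## 5. Appendix

**Proof of Lemma 2.1.** Test (4) with $z$. The terms $\langle B(z,z),z\rangle$ and $\langle B(y_d,z),z\rangle$ vanish, so

$$
\frac12\frac d{dt}\|z\|^2+\nu\|\nabla z\|^2\le\|y_d\|_{L^\infty}\|z\|\,\|\nabla z\|+\|u\|_\omega\|z\|.
$$

Gronwall's lemma gives the first estimate in (6). It also gives $\|z_{n+1}\|\le C(\|z(s)\|+m_n)$ for all $s\in I_n$. Squaring and integrating in $s$ gives the second estimate.

The same computation shows that a solution of $w'+Lw=g+\chi_\omega u$ satisfies

$$
\|w\|_{Y_n}\le C\big(\|w_n\|+\|g\|_{L^2(I_n;V')}+m_n\big).
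$$

Taking $g=-B(z,z)$ and using (5), we obtain (7) and the comparison with the linear equation.

Finally, $|\langle B(w,z),w\rangle|\le C\|w\|\,\|\nabla w\|\,\|\nabla z\|$. So the last estimate also holds for the linearization along $y_d+z$, on any subinterval of $I_n$, with a constant depending on $M$. The difference of $U_z(\cdot,s)x$ and $\tilde w=U_{\tilde z}(\cdot,s)x$ solves this linearized equation with zero initial value and right side $-B(z-\tilde z,\tilde w)-B(\tilde w,z-\tilde z)$. Now (5) gives (8) and its version in $Y_n$. □

**Proof of Lemma 2.2.** Since $\mathcal X$ is shift invariant, we may take $n=0$. If (9) fails, there are $y_d^i\in\mathcal X$ and corresponding free adjoint solutions $\psi^i$ with

$$
\|\psi^i(0)\|=1,\qquad\|\psi^i(\tau)\|\le4,\qquad\int_0^\tau\|\psi^i\|_{L^1(\omega)}\,dt\to0.
$$

Along a subsequence, $y_d^i\to y_d\in\mathcal X$ uniformly on $\bar\Omega\times I_0$, and $\psi^i(\tau)$ converges weakly. The energy estimate shows that the evolution operators converge in norm. As they are compact, $\psi^i(t)\to\psi(t)$ strongly for each $t<\tau$, where $\psi$ is a free adjoint solution for $y_d$. Then $\|\psi(0)\|=1$ and $\psi=0$ on $\omega\times I_0$. This contradicts unique continuation.

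For the second assertion, consider the set

$$
\Big\{\int_0^\tau U(\tau,t)\chi_\omega v(t)\,dt+g:\ \|v\|_{L^\infty(\omega\times I_0)}\le C_o\|x\|,\ \|g\|\le\tfrac14\|x\|\Big\}\subset H,
$$

where $\chi_\omega v$ is identified with its projection onto $H$. This set is convex, symmetric and weakly compact. Its support function at $\psi(\tau)$ is $\|x\|$ times the right side of (9). By (9), this is at least

$$
|(x,\psi(0))|=|(U(\tau,0)x,\psi(\tau))|.
$$

By the separation theorem, the set contains $-U(\tau,0)x$. This is the claim. □

## References

[1] A. Agrachev and B. Kazandjian. Optimal control for linear systems with $L^1$-norm cost. arXiv:2404.07913, 2024.

[2] V. Barbu, S. S. Rodrigues, and A. Shirikyan. Internal exponential stabilization to a nonstationary solution for 3D Navier–Stokes equations. *SIAM J. Control Optim.*, 49:1454–1478, 2011.

[3] C. Bardos and L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.*, 50:10–25, 1973.

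[4] E. Casas and K. Kunisch. Stabilization by sparse controls for a class of semilinear parabolic equations. *SIAM J. Control Optim.*, 55:512–532, 2017.

[5] E. Casas and K. Kunisch. Infinite horizon optimal control problems for a class of semilinear parabolic equations. *SIAM J. Control Optim.*, 60:2070–2094, 2022.

[6] E. Casas and K. Kunisch. First and second order optimality conditions for the control of infinite horizon Navier–Stokes equations. Manuscript, 2024.

[7] E. Fernández-Cara, S. Guerrero, O. Yu. Imanuvilov, and J.-P. Puel. Local exact controllability of the Navier–Stokes system. *J. Math. Pures Appl.*, 83:1501–1542, 2004.

[8] D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Lecture Notes in Mathematics 840. Springer, Berlin, 1981.

[9] D. Kalise, K. Kunisch, and Z. Rao. Infinite horizon sparse optimal control. *J. Optim. Theory Appl.*, 172:481–517, 2017.

[10] Z. Lian and K. Lu. Lyapunov exponents and invariant manifolds for random dynamical systems in a Banach space. *Mem. Amer. Math. Soc.*, 206(967), 2010.

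[11] F. Merle and H. Zaag. Optimal estimates for blowup rate and behavior for nonlinear heat equations. *Comm. Pure Appl. Math.*, 51:139–196, 1998.

[12] Y. Oishi, T. Iwata, and M. Nagahara. Infinite-horizon sparse optimal control: solution through a finite-horizon subproblem and its receding-horizon implementation. arXiv:2608.17464, 2026.

[13] D. Ruelle. Characteristic exponents and invariant manifolds in Hilbert space. *Ann. of Math.*, 115:243–290, 1982.

[14] N. Sakamoto and M. Nagahara. The turnpike property in the maximum hands-off control. arXiv:2004.14575, 2020.

[15] R. Temam. *Navier–Stokes Equations*. North-Holland, Amsterdam, 1979.

[16] E. Trélat, C. Zhang, and E. Zuazua. Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces. *SIAM J. Control Optim.*, 56:1222–1252, 2018.
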